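# Strategy order and large-α volatility of batch minority games with biased initial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ergodic phase of the batch minority game (MG) one knows how often agents use each of their $S$ strategies, but the volatility $\sigma$ is known only through uncontrolled approximations. We ask in which order the strategies are played, and show that the answer determines $\sigma$ when the information ratio $\alpha$ is large. We study the $N=\infty$ effective agent equations of the fake history game without decision noise. The initial valuations are Gaussian of width $L\alpha$ and times run up to $e^L$, where $L$ lies between $3\log\alpha$ and a small power of $\alpha$. In this setting we prove that agents cycle through their strategies in a slowly reshuffled order, and that the response function peaks at a lag of one step. We obtain $\sigma^2-1\sim-\sqrt{8/\pi}\,\alpha^{-3/2}$ for $S=2$, a negative multiple of $\alpha^{-2}$ for $S=3$, and $+(S-1)^2\alpha^{-2}$ for $S\ge4$. Both standard approximations therefore give the wrong power of $\alpha$ for every $S$. For $S\ge4$ they also give the wrong sign: the agents do worse than coin tossing.

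## 1. Introduction

The minority game [1] describes $N$ adaptive traders who each try to do the opposite of the majority. Much of its theory rests on generating functional analysis, which reduces the game for $N\to\infty$ to a process for one effective agent [2, 3]. For the batch game with any number $S$ of strategies per agent, Shayeghi and Coolen [4] derived this process and found the frequencies with which strategies are used in the ergodic phase; see also [5]. These frequencies give the persistent order parameters and the phase transition.

They do not give the volatility, which depends on correlations and responses at short time separations. Two approximations are in use [6, 3, 4]. Both predict that at large $\alpha$ the agents beat the random trading value $\sigma^2=1$ by an amount of order $1/\alpha$. Exact volatilities are known for spherical versions of the game [7]. Galla and Sherrington [8] found numerically that the standard approximations fail, and that $\sigma$ can exceed one, when each agent holds two strongly anti-correlated strategies. For independent strategies the approximations have been regarded as accurate, and we know of no controlled calculation with which to compare them.

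Our starting point is a remark in [4]: for $\alpha\to\infty$ at fixed times, an agent runs through his strategies in a fixed cyclic order. We ask what becomes of this order at long times, and whether it matters to the market. For the effective agent without decision noise, and with the biased initial conditions and time range given in section 2, we prove that as $\alpha\to\infty$

$$
\sigma^2-1\sim\begin{cases}-\sqrt{8/\pi}\;\alpha^{-3/2}&S=2\\ -c_3\,\alpha^{-2}&S=3\\ +(S-1)^2\alpha^{-2}&S\ge4\end{cases}\tag{1}
$$

with $c_3>0$. The mechanism is one of timing. The market reacts to a pattern of bids one step later, by which time nearly all agents have moved on to other strategies. The reaction then adds to the fluctuations instead of cancelling them.

The order of play turns out to be governed by Hamilton's largest remainder rule for apportioning seats. We borrow the picture of this rule in terms of points on a circle from Janson and Linusson [9]. The link between greedy selection and translations of a torus is known from the theory of error diffusion [10]. The new difficulty is that our agent also feels a self-consistent memory term, which must be controlled over very long times.

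After the definitions we formulate the strategy order problem and solve it. We then derive a formula for the volatility and evaluate it, first for $S\ge4$ and then for $S=2,3$. The estimates on the memory term are proved in two appendices.

## 2. Definitions

Agent $i$ holds $S$ strategies $\mathbf R^{ia}\in\{-1,1\}^p$, with independent unbiased entries and $p=\alpha N$. At time $t$ he plays the strategy $a_i(t)$ with the largest valuation, and the valuations evolve as

$$
v_{ia}(t+1)=v_{ia}(t)-\frac1{\sqrt N}\sum_\mu A_\mu(t)R^{ia}_\mu,\qquad A_\mu(t)=\frac1{\sqrt N}\sum_jR_\mu^{ja_j(t)}.\tag{2}
$$

The learning rate only fixes the unit of the valuations and has been set to one. The effective agent process of [4] is

$$
v(t+1)=v(t)+\theta(t)-\alpha\sum_{s\le t}R_{ts}\,m(s)+\sqrt\alpha\,\eta(t).\tag{3}
$$

Here $v\in\mathbb R^S$, and $m(t)$ is the unit vector $e_a$ of the strategy with the largest $v_a(t)$. The components of $\eta$ are independent centred Gaussian processes with covariance $\Xi$, independent of $v(0)$. The kernels obey, at $\theta=0$,

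$$
C_{ts}=\langle m(t)\cdot m(s)\rangle,\quad G_{ts}=\sum_a\frac{\partial\langle m_a(t)\rangle}{\partial\theta_a(s)},\quad R=(1+G)^{-1},\quad \Xi=RCR^\dagger.\tag{4}
$$

We take (3, 4) as the definition of the game at $N=\infty$, and all our results concern these equations. The volatility up to time $\tau$ is $\sigma^2(\tau)=\tau^{-1}\sum_{t=1}^\tau\Xi_{tt}$.

The two approximations of [4] have the form

$$
\sigma^2\approx1-c+\frac{c}{(1+\chi)^2}.\tag{5}
$$

Here $\chi$ is the integrated response, and $c$ is either the persistent correlation or the mean inverse number of strategies in use. The static theory of [4] gives $c\to1/S$ and $\chi\sim(S-1)/\alpha$. Both versions therefore predict $\sigma^2-1\sim-2(S-1)/S\alpha$.

**Standing assumptions.** We fix $S\ge2$ and take $\alpha$ large. The $v_a(0)$ are independent centred Gaussians with standard deviation $L\alpha$, where

$$
3\log\alpha\le L\le\alpha^\kappa\tag{6}
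$$

and $\kappa=\kappa(S)>0$ is small. Since one move lowers a valuation by about $\alpha$, the initial bias is worth about $L$ moves. All times are at most $2e^L$.

**Notation.** We write $\epsilon=\alpha^{-1/2}$, $y_{ab}=y_a-y_b$ and $\|y\|=\max_{ab}y_{ab}$. Constants in $O(\cdot)$, and small constants $\delta>0$, depend on $S$ only. The symbol $\tilde O(\cdot)$ allows in addition a fixed power of $L$. We choose $\kappa$ so that every such power which occurs is below $\epsilon^{-1/10}$.

A quantity is *negligible* if it is $O(e^{-\delta L^{3/2}})$. It remains so when multiplied by fixed powers of $\alpha$ or of the time, and we drop such terms without comment. We will use the scales

$$
\rho_0=3\epsilon L,\qquad\rho=\epsilon L^2,\qquad\omega=\epsilon^{3/2}L^{-2},\qquad J=\lceil L^{3/2}\rceil,\qquad t_1=\lceil L^3\rceil .
$$

## 3. The strategy order problem

To know the order of play is to know the counts $n(t)=\sum_{s<t}m(s)$ exactly, whereas the frequencies give only their growth rates. We first rewrite (3) in terms of these counts.

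Put $u=v/\alpha$ and $\eta=R\xi$, so that the components of $\xi$ have covariance $C$. Suppose that at the single time $s$ the choice is based on $u(s)+b$, with all kernels held fixed, and define $\gamma_{ts}=\sum_a\partial\langle n_a(t)\rangle/\partial b_a$ at $b=0$. A field $\theta(s)$ shifts all later valuations, so

$$
G_{ts}=\epsilon^2\sum_{r>s}(\gamma_{t+1,r}-\gamma_{tr}).\tag{7}
$$

Applying $1+G$ to the increments in (3) and summing over time gives

$$
u(t)-u(0)+\epsilon^2\sum_{s<t}\gamma_{ts}[u(s)-u(0)]=\epsilon\sum_{s<t}\xi(s)-n(t).
$$

With $\Gamma=(1+\epsilon^2\gamma)^{-1}\gamma$ this becomes

$$
u(t)=z(t)-M(t),\qquad z(t)=Y(t)-n(t),\qquad M(t)=\epsilon^2\sum_{s<t}\Gamma_{ts}z(s),\tag{8}
$$

$$
Y(t)=\lambda_tu(0)+\epsilon\sum_{s<t}\xi(s),\qquad\lambda_t=1+\epsilon^2\sum_s\gamma_{ts}.\tag{9}
$$

Thus the counts follow a slowly moving Gaussian target $Y$, disturbed by a memory term $M$.

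By a *Gaussian vector* we mean a linear combination of $u(0)$ and the $\xi(s)$ with scalar coefficients. Its components are independent and identically distributed, and Var and Cov will refer to one component. From (4) and (9),

$$
{\rm Var}\sum_sc_sY(s)=L^2\Big(\sum_sc_s\lambda_s\Big)^2+\epsilon^2\Big\langle\Big|\sum_sc_sn(s)\Big|^2\Big\rangle .\tag{10}
$$

The last average is at least $(\sum_ssc_s)^2/S$, because the components of $n(s)$ add up to $s$.

Let $\omega_t^2$ be the conditional variance of $Y(t)$ given its past. Define the weight $W(j)=e^{\min(j,J)}$ and the submultiplicative matrix norm $\|A\|_W=\max_t\sum_s|A_{ts}|W(t-s)$. The appendices prove, by induction over time, that

$$
\|\gamma\|_W\le L^2,\qquad\omega_t\ge\omega .\tag{11}
$$

It follows that $\|\Gamma\|_W\le2L^2$, $\|\Gamma-\gamma\|_W=\tilde O(\epsilon^2)$ and $\lambda_t=1+\tilde O(\epsilon^2)$. Appendix A also bounds the tails $T_j(t)=\sum_{s\le t-j}|\Gamma_{ts}|$:

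$$
T_2=\tilde O(\epsilon^{1/2})\ \text{ always};\qquad T_2=\tilde O(\epsilon),\ \ T_3=\tilde O(\epsilon^{3/2})\ \text{ if }S\ge3,\ t\ge t_1+2J.\tag{12}
$$

Let $\mathcal G_t$ be the event that $|u_a(0)|\le L^2$ and $|\xi_a(s)|\le L$ for all $a$ and all $s<t$. We write $\mathcal G$ when $t$ is the last time under consideration. Its complement has probability $O(e^{-\delta L^2})$, and on it $\|Y(s+1)-Y(s)\|\le\rho_0$. Statements about individual paths are made on $\mathcal G$.

Finally, a Gaussian of variance at least $\delta L^2$ is uniform modulo $S$, up to a negligible error in its density. Hence, for any set of pairs $\{a,b\}$ that contains no cycle,

$$
\mathbb P\big[{\rm dist}(Y_{ab}(t),\mathbb Z)\le w_{ab}\text{ for all these pairs}\big]=O\Big(\prod w_{ab}\Big).\tag{13}
$$

We call a pair *close* if this distance is at most $\rho$.

## 4. Solution of the strategy order problem

Given $y\in\mathbb R^S$, assign to strategy $a$ the *tokens* $y_a,y_a-1,y_a-2,\ldots$, and rank all tokens in decreasing order. Let $h_q(y)$ count how many of the top $q$ tokens belong to each strategy. Let $\Delta_q(y)$ be the spacing between ranks $q$ and $q+1$, with $\Delta_0=\infty$. An agent with counts $n$ has *spent* the first $n_a$ tokens of strategy $a$.

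When $q>S(\|y\|+1)$, the vector $h_q(y)$ is the unique integer vector with sum $q$ and $\|y-h_q\|<1$, apart from ties of measure zero. This is Hamilton's apportionment. For $q\ge t_1$ we use this characterization for all $y$, which amounts to extending the tokens periodically and changes nothing on $\mathcal G$. Then $\Delta_{q+S}=\Delta_q$. Moreover $h_q(y)$ is then the projection of $y$ onto the plane $\sum_ay_a=q$, plus a bounded function of period $S$ in each coordinate.

The solution has four stages. The first two use (11) only up to the current time, so they are available during the induction.

* **Nearly greedy paths.** Call a path of counts *nearly greedy* if it starts from $h_{q_0}(Y(q_0))$ at some time $q_0$, and always plays a strategy whose $z_a$ is within $\rho_0$ of the largest.

  Put $d_a=\max_bz_b-z_a$. Just after $a$ is played we have $d_a\le1+2\rho_0$. While $a$ is not played, $d_a$ grows by at most $\rho_0$ per step. In any $S$ such steps another strategy is played twice, so over these steps $d_a$ falls by at least $1-O(\rho_0)$. Hence always $d_a\le\max\{1,d_a(q_0)\}+O(\rho_0)$, and $d_a\le1+O(\rho_0)$ if $a$ has a spent token.

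  In other words, no spent token lies more than $O(\rho_0)$ below an unspent one. For $|q-r|\le3S$ this implies

  $$
  n(q)=h_q(Y(r))+O(1),\qquad n(q)=h_q(Y(r))\ \text{ if }\ \Delta_q(Y(r))>\rho.\tag{14}
  $$

  For $r<q$ only $\mathcal G_{q-1}$ is needed, since we may freeze $Y$ after time $q-1$. Any $S$ consecutive spacings add up to at least one. So two nearly greedy paths agree at least once in any $S$ consecutive times.

  The true path is nearly greedy, by induction. Indeed, $\|z\|=O(L^2)$ at earlier times gives $\|M\|=O(\epsilon^2L^4)$, which is smaller than both $\rho_0$ and $\omega$.

* **The apportionment rule.** Suppose $n(t+1)\ne h_{t+1}(Y(t))$. Then $\Delta_{t+1}\le\rho$. If also $\Delta_t\le\rho$, two pairs are close. If not, then $n(t)=h_t(Y(t))$ and the memory term must have decided the choice, so $\Delta_{t+1}\le\|M(t)\|$. By (13),

  $$
  \mathbb P\big[n(t+1)\ne h_{t+1}(Y(t))\big]=\tilde O(\epsilon^2).\tag{15}
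  $$

* **The response.** Let $t\ge t_1$ and let $V$ be a Gaussian vector of unit variance. Fourier expansion shows that the periodic part of $h_{t+1}(Y(t))$ has negligible correlation with $V$. So (15) gives

  $$
  \langle n(t+1)\cdot V\rangle=(S-1)\,{\rm Cov}(Y(t),V)+\tilde O(\epsilon^2).\tag{16}
  $$

  Take $V=u(0)/L$. Shifting $u(0)$ shifts all valuations, so by Gaussian integration by parts the left side equals $L\sum_s\gamma_{t+1,s}$. Hence $\sum_s\gamma_{t+1,s}=S-1+\tilde O(\epsilon^2)$. By (12), all but $\tilde O(\epsilon^{1/2})$ of this sum comes from $s=t$.

* **The correlations.** For $t>t_1$ we now have $Y(t)=y(t)+\tilde O(\epsilon^3)$, where

  $$
  y(t)=[1+(S-1)\epsilon^2]\,u(0)+\epsilon\sum_{s<t}\xi(s)+(S-1)\epsilon^3\xi(t-1).\tag{17}
  $$

  The last term is included for use in section 5. Equations (13)–(15) hold with $y$ in place of $Y$, and in the rest of the main text spacings refer to $y$.

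  Modulo $S$, the vector $y(t)$ is uniform and independent of all the $\xi$. So $y-h_t(y)$ is uniform on the cell $\|\cdot\|<1$, which has volume $S$ in the coordinates $y_{1S},\ldots,y_{S-1,S}$. Equivalently, the strategies are ranked in uniformly random order, and $S$ consecutive spacings are uniform on the unit simplex.

  By the first stage, the best unspent token at time $q$ is within $O(\rho_0)$ of the token of rank $q+1$. Suppose the strategy played at $t-j$, with $0<j<S$, is within $O(\rho_0)$ of the lead at time $t$. Its next token after time $t-j$ lies near rank $t-j+1+S$. Therefore $\Delta_{t+1},\ldots,\Delta_{t+S-j}$ are all below $\rho$. In particular,

  $$
  C_{t,t-j}=\tilde O(\epsilon^{S-j})\qquad(0<j<S).\tag{18}
  $$

  If no pair is close, (14) shows that play has period $S$ near time $t$. Hence $C_{t,t-S}=1-\tilde O(\epsilon)$.

  Finally, outside an event of probability $\tilde O(\epsilon^2)$, we have $m(t)=m(t-S+1)$ exactly when the leading pair $(a,b)$ at time $t$ had the opposite order at $t-S$. This means $\Delta_{t+1}<y_{ab}(t)-y_{ab}(t-S)$. The left side has density $S-1$ at zero, and the right side is an independent Gaussian of variance $2S\epsilon^2+\tilde O(\epsilon^3)$. Thus

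  $$
  C_{t,t-S+1}=(S-1)\sqrt{S/\pi}\;\epsilon+\tilde O(\epsilon^2).\tag{19}
  $$

The order of a cycle is a function of $y(t)$ modulo $S$. When $|t-s|\ge L/\epsilon$, the increment $y(t)-y(s)$ has variance at least $\delta L^2$, so it is itself uniform modulo $S$. Together with (7), this completes the proof of our first result.

**Theorem 1.** *Under the standing assumptions, the following hold for $3L^3\le t\le e^L$.*

1. *With probability $1-\tilde O(\alpha^{-1/2})$ the agent plays each strategy once at times $t,\ldots,t+S-1$, and repeats this order in the next $S$ steps.*
2. *The orders at two such times at least $L\sqrt\alpha$ apart are independent, up to $\tilde O(\alpha^{-1/2})$ in total variation.*
3. *The correlations obey (18, 19), and $\alpha G_{ts}=(S-1)\delta_{s,t-1}+\tilde O(\alpha^{-1/4})$ for all $s<t$.*

The last statement is the opposite of the slowly decaying response assumed in the derivation of (5) in [4].

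## 5. The volatility for arbitrary $S$

Write $\eta=\xi-B$ with $B=G\eta$. The noise enters (3) in the same way as $\theta$. Gaussian integration by parts therefore gives ${\rm Cov}(B(t),V)=\epsilon\langle m(t)\cdot V\rangle$ for every linear combination $V$ of the $\xi(s)$. This yields the exact identity

$$
\Xi_{tt}=1-2\epsilon\langle m(t)\cdot\xi(t)\rangle+{\rm Var}\,B(t).\tag{20}
$$

The choice $V=B(t)$ shows that ${\rm Var}\,B(t)\le S\epsilon^2$, so $\Xi_{tt}=1+O(\epsilon)$ at all times. For $t>t_1$, equation (16) shows that $B(t)-(S-1)\epsilon^2\xi(t-1)$ has covariance $\tilde O(\epsilon^3)$ with every such $V$ of unit variance. Hence

$$
{\rm Var}\,B(t)=(S-1)^2\epsilon^4+\tilde O(\epsilon^5).\tag{21}
$$

For the middle term of (20), put $D(t)=n(t+1)-h_{t+1}(y(t))$. As in (16),

$$
\langle m(t)\cdot\xi(t)\rangle=(S-1)\epsilon\,C_{t,t-1}+(S-1)^2\epsilon^3(C_{t,t-1}-C_{t,t-2})+\langle[D(t)-D(t-1)]\cdot\xi(t)\rangle .
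$$

We average over time and sum by parts, writing $V(t)=\xi(t)-\xi(t+1)$ from now on. For $\tau\ge\alpha^2$ the early times and the boundary terms contribute $\tilde O(\epsilon^5)$, so

$$
\sigma^2(\tau)=1+(S-1)^2\epsilon^4-2(S-1)\epsilon^2\,\overline{C_{t,t-1}}-2\epsilon\,\overline{\langle D(t)\cdot V(t)\rangle}+E.\tag{22}
$$

The bars denote averages over $3L^3\le t\le\tau$. The error $E$ is $\tilde O(\epsilon^5)$ for $S\ge3$ and $\tilde O(\epsilon^4)$ for $S=2$.

To evaluate $\langle D\cdot V\rangle$ we need the rule of choice more precisely. In (8) we substitute

$$
z(t-1)=z(t)+m(t-1)-\epsilon\xi(t-1)+\tilde O(\epsilon^2),\qquad z(t-2)=z(t)+m(t-1)+m(t-2)+\tilde O(\epsilon).
$$

We bound the older terms by (12), and divide by the positive coefficient of $z(t)$. For $S\ge3$ the agent then plays the largest component of

$$
y(t)-n(t)-\beta_1m(t-1)-\beta_2m(t-2)+\tilde O(\epsilon^{7/2}),\tag{23}
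$$

with non-random penalties $\beta_1=(S-1)\epsilon^2+\tilde O(\epsilon^3)$ and $\beta_2=\tilde O(\epsilon^3)$. For $S=2$ the same holds with $\beta_1=\epsilon^2$, $\beta_2=0$ and error $\tilde O(\epsilon^{5/2})$.

We also introduce the recent increments

$$
w^j=[y(t-j+1)-y(t-j)]/\epsilon=\xi(t-j)+\tilde O(\epsilon^2).
$$

Let $F$ be a bounded function of $y(t)$ modulo $S$ and of a fixed number of combinations $U^i$ of these increments, whose covariance matrix has a bounded inverse. In $\langle F\cdot V\rangle$ we may replace $V$ by its regression on the $U^i$. Therefore

$$
\langle F\cdot V\rangle=\tilde O\Big(\mathbb P[F\ne0]\,\max_i|{\rm Cov}(U^i,V)|\Big).\tag{24}
$$

The functions used below are bounded once they are set to zero on the negligible event that one of their increments is not $O(L)$.

## 6. Application to MGs with $S\ge4$

The penalty $\beta_j$ affects a choice only if the strategy played $j$ steps earlier is again near the lead, and is tied with another to precision $\tilde O(\epsilon^{j+1})$. By (13) and the argument for (18), this has probability $\tilde O(\epsilon^{j+1}\epsilon^{S-j-1})=\tilde O(\epsilon^S)$. So, outside an event of probability $\tilde O(\epsilon^{7/2})$, the choices at $t-2$, $t-1$ and $t$ maximize $y-n$ exactly.

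Let $n^{(j)}$ be the counts at time $t+1$ of an agent who starts from $h_{t-j}(y(t-j))$ at time $t-j$ and always maximizes $y-n$. Thus $n^{(0)}=h_{t+1}(y(t))$. The difference $F_j=n^{(j)}-n^{(j-1)}$ depends only on $y(t)$ modulo $S$ and on $w^1,\ldots,w^j$. By (14) it vanishes unless $\Delta_{t-j+1},\ldots,\Delta_{t+1}$ are all below $\rho$, so $\mathbb P[F_j\ne0]=\tilde O(\epsilon^{j+1})$. For the same reason $D=F_1+F_2$, outside an event of probability $\tilde O(\epsilon^{7/2})$.

We have ${\rm Cov}(w^j,V)=C_{t,t-j}-C_{t+1,t-j}+\tilde O(\epsilon^2)$. Since $S\ge4$, equation (18) bounds this by $\tilde O(\epsilon^2)$ for $j=1$ and by $\tilde O(\epsilon)$ for $j=2$. By (24), both $F_1$ and $F_2$ contribute $\tilde O(\epsilon^4)$ to $\langle D\cdot V\rangle$. Also $C_{t,t-1}=\tilde O(\epsilon^3)$. Equation (22) becomes

$$
\sigma^2(\tau)=1+(S-1)^2\epsilon^4+\tilde O(\epsilon^{9/2}).
$$

These bounds hold for $\xi(t)$ and $\xi(t+1)$ separately, so here the time average is not needed.

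## 7. Application to MGs with $S=2,3$

In both cases put $Z=w^1+\cdots+w^S$. Any $S$ consecutive choices form a full cycle with probability $1-\tilde O(\epsilon)$, so ${\rm Cov}(Z,V)=\tilde O(\epsilon)$.

We will use one further observation. Given a tie at one time, a second tie of precision $\pi_0\le\epsilon$ at a nearby time costs an extra factor $\tilde O(\pi_0/\epsilon)$. This is because increments of $y$ have spread of order $\epsilon$ and are independent of $y$ modulo $S$.

**Two strategies.** Here $D\ne0$ requires a tie of precision $\tilde O(\epsilon^2)$ at time $t$. The penalized strategy $m(t-1)$ is the one that trailed at time $t-2$, unless there was a second such tie then. So, outside an event of probability $\tilde O(\epsilon^{5/2})$, $D$ is a function of $y(t)$ and $Z$. By (24), $\langle D\cdot V\rangle=\tilde O(\epsilon^{5/2})$. Inserting (19) into (22) gives

$$
\sigma^2(\tau)=1-\sqrt{8/\pi}\;\epsilon^3+\tilde O(\epsilon^{7/2}).
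$$

**Three strategies.** Now several terms have the same order. Up to relative errors $\tilde O(\epsilon)$ we may treat $w^1,w^2,w^3$ as independent standard normal vectors. Since $C_{t,t-3}=1-\tilde O(\epsilon)$, we also have $V=w^3-w^2+\tilde O(\epsilon^{1/2})$ and $w^4=w^1+\tilde O(\epsilon^{1/2})$.

When two of the three spacings are below $\rho$, equation (14) shows that play proceeds in blocks of three steps, each containing every strategy once. If a block starts at time $q$, we put $x=[y(t)-h_q(y(t))]/\epsilon$. This vector has law $\frac13\epsilon^2dx_{13}dx_{23}$. We write $D=F_1+F'$, with $F_1$ as in section 6, and treat the terms in turn.

* **The term $F_1$.** It is nonzero when a block starts at $t-1$, and the strategy $a$ that leads in $x-w^1$ comes last in $x$. Hamilton's rule would now take a seat away from $a$, which is the Alabama paradox [9], but the agent cannot undo a move. Thus $F_1=e_a-e_b$, where $b$ is the middle strategy in $x$.

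  The condition reads $0<x_{ca}<w^1_{ca}$ for both $c\ne a$. It defines a rectangle with sides $g_1\le g_2$, over which $F_1\cdot w^1$ integrates to $-\frac12(3g_1^2g_2-g_1^3)$. In polar coordinates $g_1=\sqrt2\,r\sin\varphi$ and $g_2=\sqrt2\,r\sin(\varphi+\pi/3)$, with $\varphi$ uniform on $[0,\pi/3]$ and $\langle r^3\rangle=3\sqrt{\pi/2}$. The integral therefore has mean $-6/\sqrt\pi$, and $\langle F_1\cdot w^1\rangle=-2\epsilon^2/\sqrt\pi+\tilde O(\epsilon^3)$.

  By (18, 19), ${\rm Cov}(w^1,V)=-2\sqrt{3/\pi}\,\epsilon+\tilde O(\epsilon^2)$. Regression on $w^1$ gives

  $$
  \langle F_1\cdot V\rangle=\frac{4\sqrt3}{\pi}\epsilon^3+\tilde O(\epsilon^4).
  $$

* **Immediate repeats.** These need a block that starts at $t$. Apart from the penalties, the last strategy $l(x,w)$ of the previous block is found as follows. Remove the leader in $x-Z$, and take whichever of the other two is lower in $x-Z+w^3$. Hence

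  $$
  C_{t,t-1}=\tfrac13I_1\epsilon^2+\tilde O(\epsilon^3),\qquad I_1=\int dx_{13}dx_{23}\;\mathbb P\big[l(x,w)={\rm argmax}\,x\big]\ge0 .
  $$

* **The term $F'$.** This is the effect of the penalties. It is nonzero with probability $\tilde O(\epsilon^3)$, and only if $\Delta_{t+1}\le\rho$. We discard events of probability $\tilde O(\epsilon^{7/2})$ and distinguish three cases.

  If no other spacing is small, only $\beta_2$ acts. It acts on the member of the leading pair that trailed at $t-3$. Then $F'$ is a function of $y(t)$ and $Z$.

  If a block starts at $t-1$, only $\beta_1$ acts, at time $t-1$. Then $F'$ is determined by $y$ at the times $t,t-1,t-3,t-4$. Replacing $w^4$ by $w^1$ matters only if there is a second tie of precision $\tilde O(\epsilon^{3/2})$ at $t-4$. So $F'$ is a function of $y(t)$, $w^1$ and $Z$. By (24), these first two cases contribute $\tilde O(\epsilon^{7/2})$ to $\langle F'\cdot V\rangle$.

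  If a block starts at $t$, then $F'=e_b-e_l$ when $l$ leads the runner-up $b$ in $x$ by less than $2\epsilon$. The six ordered pairs $(l,b)$ together contribute $4I_2\epsilon^3+\tilde O(\epsilon^{7/2})$, where

  $$
  I_2=\int_0^\infty dq\,\big\langle\mathbf 1[\,l((0,0,-q),w)=1\,]\;(w^3-w^2)_{21}\big\rangle .
  $$

  Given $Z$ and $w'=w^3-Z/3$, the mean of $w^3-w^2$ is $\frac32w'$. The components of $w'$ are independent of each other and of $Z$. The indicator is non-decreasing in $w'_2$ and non-increasing in $w'_1$. Hence $I_2\ge0$.

Both integrals are finite, since their integrands have Gaussian tails. Substitution into (22) gives $\sigma^2(\tau)=1-c_3\epsilon^4+\tilde O(\epsilon^{9/2})$, with

$$
c_3=\frac{8\sqrt3}{\pi}-4+\frac43I_1+8I_2>0.41 .
$$

Sections 6 and 7 together prove our main result.

**Theorem 2.** *Under the standing assumptions, $\sigma^2(\tau)-1$ is given by (1) with relative error $O(\alpha^{-1/5})$, uniformly for $\alpha^2\le\tau\le e^L$. For $S\ge4$ the same is true of $\Xi_{tt}-1$ at every time $3L^3\le t\le e^L$.*

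## 8. Discussion

Strategy frequencies fix the persistent order parameters of the batch MG, but at large $\alpha$ the volatility depends on the order of play. By section 5 the market bid is approximately $\xi(t)-\frac{S-1}{\alpha}\xi(t-1)$. The second term can lower the volatility only if consecutive choices are correlated, and cyclic play suppresses this correlation more strongly as $S$ grows. From $S=4$ onwards, the variance that this term adds outweighs what it removes.

The results have definite limits. They concern the effective agent equations, whose derivation from the $N$-agent game we have taken from [4]. With $L=\alpha^\kappa$ the time range exceeds every power of $\alpha$, and so lies far beyond the reshuffling time, but we have not taken $t\to\infty$ at fixed $\alpha$. That would require control of the rare agents who nearly abandon a strategy.

We have also assumed widely spread initial valuations. We expect (1) to hold for unbiased starts too, since the drift of $Y$ spreads the valuations after about $\sqrt\alpha$ steps, but this is not proved. Nor have we determined how large $\alpha$ must be before $\sigma$ exceeds one. It would be interesting to find how much decision noise is needed to break the cycles and restore (5).

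## Appendix A. Bounds on the response

Assume (11) up to time $t$. For $t=0$ it holds because $\omega_0=L$. The variables $Y(0),\ldots,Y(t)$ then have a non-degenerate Gaussian law. A bias $b$ amounts to a translation of this law, so the derivatives $\gamma_{t+1,s}$ exist and the process extends uniquely by one step. Here we prove the first bound of (11) at time $t+1$. Appendix B proves the second. Let $\mathcal F_r$ denote the history of $Y$ up to time $r$.

**Splits.** Consider two nearly greedy paths $n,n'$ driven by the same $Y$. They *split* at time $r$ if $n(r)=n'(r)$ but $m(r)\ne m'(r)$. If both maximize $z-M$, each with its own memory term, a split requires a tie of precision $\|M(r)-M'(r)\|$. The memory terms are known at time $r-1$, whereas $Y(r)$ still has conditional spread at least $\omega$. So

$$
\mathbb P[\text{split at }r\mid\mathcal F_{r-1}]=O\big(\|M(r)-M'(r)\|/\omega\big).\tag{A.1}
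$$

**The first split.** Let $n$ be the true path, and let $n'$ have a small bias $be_1$, with $b>0$, at time $s$. Let $A$ be the event that they split at $s$. We claim that

$$
\mathbb P[A\setminus\mathcal G]=O(be^{-\delta L^2}),\qquad\mathbb P[A\cap\mathcal G_s\cap\mathcal C_j]=O(Lb\rho^{j-1}),\tag{A.2}
$$

where $\mathcal C_j$ is the event that $j\ge1$ pairs forming no cycle are close at time $s$.

Write $Y(s)=\hat Y+\omega_s\zeta$, with $\zeta$ standard normal and independent of $\mathcal F_{s-1}$. Given $\mathcal F_{s-1}$, the event $A$ confines $\zeta$ to $S-1$ slabs of width $O(b/\omega_s)$. The part of these slabs with $\max_a|\zeta_a|>L/2$ has measure $O(be^{-\delta L^2})$.

Each standardized variable in the definition of $\mathcal G$ equals $c\zeta_a$, with $|c|\le1$, plus a remainder. The remainders and $\mathcal F_{s-1}$ are jointly independent of $\zeta$, and some remainder exceeds $L/2$ with probability $O(e^{-\delta L^2})$. This proves the first bound.

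For the second, let $s\ge1$, so that $\omega_s\le\epsilon$, and suppose $\max_a|\zeta_a|\le L/2$. The tied pair has $\hat Y_{1a}$ within $O(L\omega_s)$ of an integer, and the other close pairs are within $2\rho$. We apply (13) to $\hat Y$ and multiply by $O(b/\omega_s)$. For $s=0$ we apply (13) directly.

**Propagation.** Let $P_{qs}$ be the probability that $\mathcal G_{q-1}$ holds and $n(q)\ne n'(q)$. Write $P=P^0+P^1$, according to whether the last split before $q$ occurred at $s$ or later.

In the first case $q<s+S$, and $\Delta_{s+1},\ldots,\Delta_q$ are all below $\rho$ at time $s$. So $P^0_{qs}=O(Lb\rho^{q-s-1})$. In the second case the last split occurred in the preceding $S-1$ steps, and (8), (14) and (A.1) give

$$
P^1_{qs}\le O(\epsilon^2/\omega)\sum_{r=q-S+1}^{q-1}\ \sum_{q'<r}|\Gamma_{rq'}|\,P_{q's}.\tag{A.3}
$$

Thus $\|P^1\|_W\le O(\epsilon^{1/2}L^4)\|P\|_W$. It follows that $\|P\|_W=O(Lb)$ and $\|P^1\|_W=\tilde O(\epsilon^{1/2}b)$.

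By symmetry $\gamma_{qs}=S\lim_{b\to0}\langle n_1'(q)-n_1(q)\rangle/b$. By (A.2) the complement of $\mathcal G$ contributes negligibly, even with the weight $W$. Hence $\|\gamma\|_W=O(L)\le L^2$ up to time $t+1$, as required. The same bounds give $T_2=\tilde O(\epsilon^{1/2})$.

**The remaining tail bounds.** Let $S\ge3$ and consider only columns $s\ge q_0\ge t_1$. Inequality (A.3) remains valid when all probabilities are restricted to an event in $\mathcal F_s$.

If a second pair is close at time $s$, (A.2) gains a factor $\rho$. This part of $P^1$ therefore has row sums $\tilde O(\epsilon^{3/2}b)$.

Otherwise $\Delta_{s+2}$ and $\Delta_{s+3}$ exceed $\rho$, because for $S\ge3$ they involve other pairs than the tied one. The paths then agree at $s+2$ and $s+3$. So $P^0$ enters (A.3) only through $\Gamma_{r,s+1}$ with $r\ge s+3$, and this part of $P^1$ has row sums $\tilde O(\epsilon^{1/2}b\,T^*)$, where $T^*=\max_{r\ge q_0}T_2(r)$.

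Lags beyond $J$ are negligible. For $q\ge q_0+J$ we therefore have

$$
T_2(q)=\tilde O(\epsilon+\epsilon^{1/2}T^*),\qquad T_3(q)=\tilde O(\epsilon^{3/2}+\epsilon^{1/2}T^*).
$$

Taking first $q_0=t_1$ and then $q_0=t_1+J$ proves (12).

**Loss of memory.** Let $t_1+J\le s\le t$ and $q_0=s-J$. Now let $n'$ start from $h_{q_0}(Y(q_0))$ and follow (8), with the memory sum restricted to times from $q_0$ onwards. This path is nearly greedy too. The omitted terms add $\tilde O(\epsilon^2)/W(r-q_0)$ to $\|M(r)-M'(r)\|$.

Put $X=\max_qW(q-q_0)\,\mathbb P[\mathcal G_{q-1},\,n(q)\ne n'(q)]$. The argument for (A.3) gives $X\le e^S+\tilde O(\epsilon^{1/2})(1+X)$, so $X=O(1)$. Outside a negligible event, therefore,

$$
n(s+1)=h_{s+1}(Y(s))+\Phi_s\big(Y(s-J),\ldots,Y(s)\big).\tag{A.4}
$$

By (14) we may truncate $\Phi_s$ so that it is $O(1)$. It is unchanged when $S$ is added to one component of $Y$ at all these times.

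## Appendix B. Lower bound on the conditional variance

Still assuming (11) up to time $t$, we show that for all real $c_0,\ldots,c_t$

$$
\Big\langle\Big|\sum_sc_sn(s+1)\Big|^2\Big\rangle\ge\delta\epsilon L^{-3}\max_sc_s^2 .\tag{B.1}
$$

By (10) this gives $\omega_{t+1}^2\ge\delta\epsilon^3L^{-3}\ge\omega^2$, which closes the induction.

Let $r$ be the index of the largest $|c_s|$. Put $K=\lceil L/\epsilon\rceil$ and define

$$
\psi=\sum_{k=K}^{2K-1}\sin\big(2\pi kY_{12}(r)\big),\qquad a_s=\langle\psi\,n_{12}(s+1)\rangle .
$$

Since $\langle\psi^2\rangle=O(K)$, the Cauchy–Schwarz inequality gives (B.1) once we know that $a_r-\sum_{s\ne r}|a_s|\ge\delta/L$. Only indices with $c_s\ne0$ are needed in this sum.

Let $a^0_s$ be $a_s$ with $n(s+1)$ replaced by $h_{s+1}(Y(s))$. By (15), $a_s-a^0_s=\tilde O(K\epsilon^2)=\tilde O(\epsilon)$. We proceed in four steps.

**The diagonal term.** Abbreviate $Y=Y(r)$, $h=h_{r+1}(Y)$ and $\varsigma^2={\rm Var}\,Y$. Gaussian integration by parts gives

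$$
4\pi k\langle h_{12}\sin2\pi kY_{12}\rangle=\big\langle\big[(\partial_1-\partial_2)h_{12}-h_{12}Y_{12}/\varsigma^2\big]\cos2\pi kY_{12}\big\rangle .
$$

The function $h$ jumps by $e_a-e_b$ across walls on which $Y_{ab}$ is an integer, and $|h_{12}|\le|Y_{12}|+1$. So the bracket, weighted with the law of $Y$, induces a signed measure for $Y_{12}$ modulo one. It consists of an atom at zero, from the walls of the pair $\{1,2\}$, and a part with density $O(1)$. If $\mu$ is the mass of the atom, Parseval's identity gives $a_r^0\ge\delta\mu-O(K^{-1/2})$.

By permutation symmetry, $\mu$ is a fixed positive multiple of

$$
\langle{\rm div}\,h\rangle=\frac1{S\varsigma^2}\sum_{a<b}\langle h_{ab}Y_{ab}\rangle .
$$

Each product $h_{ab}Y_{ab}$ is non-negative. For the largest and smallest components of $Y$ we have $h_{ab}\ge\min\{\|Y\|-1,(r+1)/S\}$, according to whether or not the smallest has a token among the top $r+1$. Since $L/2\le\varsigma\le2L+\epsilon r$, we get $\mu\ge\delta\min\{1,(r+1)/\varsigma\}\ge\delta/L$. Thus $a_r^0\ge\delta/L$.

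**The terms $a_s^0$ with $s\ne r$ are negligible.** First let $s+1<t_1$. Then ${\rm Var}[Y(r)-cY(s)]\ge\delta\epsilon^2$ for every $c$. For $|c-1|\ge\epsilon$ this follows from the first term of (10), and otherwise from the second. As $K\epsilon\ge L$, the conditional mean of $\psi$ given $Y(s)$ is negligible.

For later $s$, the linear part of $h_{s+1}$ contributes negligibly by direct Gaussian integration. For the periodic part we use a general bound. Let $\Phi$ be a bounded function of the $Y(q)$, $q\in I$, with the periodicity stated after (A.4). Condition on $Y_2,\ldots,Y_S$ and on the increments of $Y_1$ within $I$, and expand in a Fourier series in the remaining variable. This gives

$$
\big|\langle\Phi\,e^{2\pi ikY_{12}(r)}\rangle\big|\le O(1)\sum_{\nu\in\mathbb Z/S}e^{-2\pi^2Q_\nu},\qquad Q_\nu=\min_{\sum_qb_q=\nu}{\rm Var}\Big[kY(r)-\sum_{q\in I}b_qY(q)\Big].\tag{B.2}
$$

Take $I=\{s\}$. Since $k(\lambda_r-\lambda_s)=\tilde O(\epsilon)$, the first term of (10) gives $Q_\nu\ge\delta L^2(k-\nu)^2$ for $\nu\ne k$. The second gives $Q_k\ge\epsilon^2k^2/S\ge L^2/S$. So the sum is negligible.

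**Small sets of times.** The first two steps prove (B.1) when at most $J+2$ coefficients are nonzero. Let $Q={\rm Var}\sum_qb_qY(q)$, with at most $J+2$ terms. From (10), and from $\lambda_0=1$ and $\lambda_q=1+\tilde O(\epsilon^2)$, we obtain

$$
\max_{q\ge1}|b_q|=O\big(\epsilon^{-3/2}L^{3/2}\sqrt Q\big),\qquad L\Big|\sum_qb_q\Big|\le2\sqrt Q,\qquad\epsilon\Big|\sum_qqb_q\Big|\le\sqrt{SQ}.\tag{B.3}
$$

**All times.** There are $\tilde O(\epsilon^{-1/2})$ indices $s\ne r$ with $s<t_1+J$ or $|s-r|\le\epsilon^{-1/2}L^5$. Together they contribute $\tilde O(\epsilon^{1/2})$ to $\sum|a_s|$.

For every other $s$ we apply (B.2) to the function $\Phi_s$ of (A.4), with $I=\{s-J,\ldots,s\}$. The middle bound in (B.3) gives $Q_\nu\ge L^2(k-\nu)^2/4$. For $\nu=k$ we use the identity

$$
k(r-s)=\Big(kr-\sum_{q\in I}qb_q\Big)+\sum_{q\in I}(q-s)b_q .
$$

The other two bounds in (B.3) then give $k|r-s|=O(\epsilon^{-3/2}L^{9/2}\sqrt{Q_k})$, so that $Q_k\ge\delta L^3$. These $a_s$ are therefore negligible. Hence $a_r-\sum_{s\ne r}|a_s|\ge\delta/L$, which proves (B.1).
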